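# A Short Convergence Proof for Distributed Consensus ADMM in Presence of Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Majzoobi and Lahouti stated an explicit linear rate for distributed consensus ADMM when the node error is no larger than the distance to the optimum. We give a short proof in which the error is absorbed into the gradient at the outset. One expansion of a square and one Cauchy–Schwarz inequality then give a contraction with no free parameter, under a weaker hypothesis. This implies their theorem, with its printed constants, on every connected network of at least three nodes. On the two-node network the printed rate can be false, owing to a lost factor of two. There we prove the corrected rate and determine exactly when the printed one holds.

## I. INTRODUCTION

In networked estimation, learning and control, the data are spread over agents that must agree on a single decision. This leads to the consensus optimization problem

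$$\min_{\tilde{\mathbf x}\in\mathbb R^n}\ \sum_{i=1}^N f_i(\tilde{\mathbf x}), \tag{1}$$

where only agent $i$ knows $f_i$. The Alternating Direction Method of Multipliers (ADMM) solves (1) through messages between neighbors. For smooth, strongly convex objectives and exact messages, its linear convergence is proved by Shi et al. [1], building on [2]. A node-based variant is analyzed in [3] using co-coercivity of the gradient.

In practice, messages are corrupted, for example by quantization. Majzoobi and Lahouti [4, Theorem 1] extend the analysis of [1] to an additive error bounded by the distance to the optimum. Their proof, the only one of that theorem known to us, carries the error as a separate term through the estimates of [1]. Later work treats a different model, in which the error also enters the multiplier update. Mean-square bounds are derived in [5] from the theorem of [1], and bounds with several auxiliary parameters are given in [6] for arbitrary errors.

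In this work, we treat the gradient and the error as one vector. A gradient difference lies in a certain ball, and the error only enlarges the radius of that ball. After this observation the error plays no further part in the contraction estimate.

The Lyapunov function and its expansion come from [1], [2], and co-coercivity is used for ADMM in [2], [3]. The ball is the classical sector condition, applied to optimization algorithms in [7], to ADMM in [8], and to gradient methods with relative error in [7], [9]. Our contribution is the resulting short proof of the theorem of [4], with a better constant and a correction for two nodes.

## II. PRELIMINARIES

Let the network be connected, with $N\ge2$ nodes. Its arc set $\mathcal A$ contains both orientations of each link. For $\mathbf x=[\mathbf x_1;\dots;\mathbf x_N]$, put $f(\mathbf x)=\sum_i f_i(\mathbf x_i)$ and define the incidence matrices by

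$$(\mathbf M_\pm^T\mathbf x)_{(i,j)}=\mathbf x_i\pm\mathbf x_j,\qquad (i,j)\in\mathcal A .$$

Throughout, $f$ is strongly convex with modulus $m>0$, and $\nabla f$ is Lipschitz with constant $L\ge m$. These are $m_f$ and $M_f$ in [4]. Unmarked norms are Euclidean.

For a parameter $c>0$, the noisy iteration [4, (8)] is

$$\nabla f(\mathbf x^{k+1})+\mathbf M_-\boldsymbol\beta^{k+1}=c\mathbf M_+(\mathbf z^k+\mathbf e_z^k-\mathbf z^{k+1}), \tag{2a}$$

$$\boldsymbol\beta^{k+1}=\boldsymbol\beta^k+\tfrac c2\mathbf M_-^T\mathbf x^{k+1},\qquad \mathbf z^k=\tfrac12\mathbf M_+^T\mathbf x^k, \tag{2b}$$

where $\mathbf e_z^k=\frac12\mathbf M_+^T\mathbf e_x^k$ is induced by the node error $\mathbf e_x^k$. The optimal point satisfies

$$\nabla f(\mathbf x^*)+\mathbf M_-\boldsymbol\beta^*=\mathbf 0,\qquad \mathbf M_-^T\mathbf x^*=\mathbf 0,\qquad \mathbf z^*=\tfrac12\mathbf M_+^T\mathbf x^*. \tag{3}$$

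As in [1], $\boldsymbol\beta^*$ is the unique multiplier in the column space of $\mathbf M_-^T$, obtained by projecting any multiplier onto that space. The quantity written $\|\mathbf u^k-\mathbf u^*\|_G^2$ in [4] is

$$V_k=c\|\mathbf z^k-\mathbf z^*\|^2+\tfrac1c\|\boldsymbol\beta^k-\boldsymbol\beta^*\|^2 .$$

Let $s$ and $r$ be the largest singular values of $\mathbf M_+$ and $\mathbf M_-$, and let $t$ be the smallest nonzero singular value of $\mathbf M_-$. Then

$$t\le r\le s,\qquad s^2\ge4,\qquad s^2\ge6\ \text{ if } N\ge3. \tag{4}$$

To see this, take $n=1$, since these values do not depend on $n$. The bound $|x_i-x_j|\le|x_i|+|x_j|$ gives $r\le s$. For the other two bounds, evaluate $\|\mathbf M_+^T\mathbf x\|^2/\|\mathbf x\|^2$ at the vector with entries $(1,1)$ on a link, or $(1,2,1)$ on a path of two links, and zeros elsewhere.

For real $p\le q$, completing the square shows that

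$$\|\mathbf v\|^2+pq\|\mathbf y\|^2\le(p+q)\langle\mathbf v,\mathbf y\rangle
\iff
\Big\|\mathbf v-\tfrac{p+q}2\,\mathbf y\Big\|\le\tfrac{q-p}2\,\|\mathbf y\|. \tag{5}$$

When (5) holds, we say that $\mathbf v$ lies in the *sector* $[p,q]$ of $\mathbf y$. This is the ball whose diameter joins $p\mathbf y$ to $q\mathbf y$.

The only result we quote is the textbook co-coercivity inequality [10, Theorem 2.1.12]: under our assumptions on $f$, for all $\mathbf x$ and $\mathbf y$, the vector $\nabla f(\mathbf x+\mathbf y)-\nabla f(\mathbf x)$ lies in the sector $[m,L]$ of $\mathbf y$.

## III. CONVERGENCE ANALYSIS

We first prove a contraction with no free parameter. The theorem of [4] then follows by comparing constants.

**Theorem 1.** Consider iteration (2), with $\boldsymbol\beta^0$ in the column space of $\mathbf M_-^T$ and $m\ge cs$. At every step $k$ with $\|\mathbf e_z^k\|\le\|\mathbf x^{k+1}-\mathbf x^*\|$,

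$$V_{k+1}\le\frac{V_k}{1+\delta_*}\qquad\text{and}\qquad (m-cs)\|\mathbf x^{k+1}-\mathbf x^*\|^2\le V_k,$$

where

$$\delta_*=\min\{\delta_1,\delta_2\},\qquad \delta_1=\frac{4(m-cs)(L+cs)}{cs^2(m+L)},\qquad \delta_2=\frac{ct^2}{m+L+cs^2}.$$

*Proof.* Put $\mathbf y=\mathbf x^{k+1}-\mathbf x^*$, $\mathbf w=\boldsymbol\beta^{k+1}-\boldsymbol\beta^*$ and $\mathbf d=\mathbf z^k-\mathbf z^{k+1}$. By (2a) and (3),

$$\mathbf h:=\nabla f(\mathbf x^{k+1})-\nabla f(\mathbf x^*)-c\mathbf M_+\mathbf e_z^k=c\mathbf M_+\mathbf d-\mathbf M_-\mathbf w. \tag{6}$$

The gradient difference lies in the sector $[m,L]$ of $\mathbf y$, and $\|c\mathbf M_+\mathbf e_z^k\|\le cs\|\mathbf y\|$. By the triangle inequality in the right side of (5), $\mathbf h$ lies in the sector $[m-cs,\,L+cs]$. That is,

$$\langle\mathbf h,\mathbf y\rangle\ge\frac{\|\mathbf h\|^2+(m-cs)(L+cs)\|\mathbf y\|^2}{m+L}
=\frac{\|\mathbf h\|^2}{m+L}+\delta_1\frac{cs^2}4\|\mathbf y\|^2. \tag{7}$$

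By (2b) and (3), $V_{k+1}=c\|\frac12\mathbf M_+^T\mathbf y\|^2+\frac1c\|\mathbf w\|^2$. Expanding the squares in $V_k$ gives

$$V_k=c\big\|\tfrac12\mathbf M_+^T\mathbf y+\mathbf d\big\|^2+\tfrac1c\big\|\mathbf w-\tfrac c2\mathbf M_-^T\mathbf y\big\|^2\ \ge\ V_{k+1}+\langle\mathbf h,\mathbf y\rangle+c\|\mathbf d\|^2. \tag{8}$$

Here the cross terms add up to $\langle\mathbf h,\mathbf y\rangle$ by (6), and we dropped $\frac c4\|\mathbf M_-^T\mathbf y\|^2$.

By (2b), $\mathbf w$ lies in the column space of $\mathbf M_-^T$, so $t\|\mathbf w\|\le\|\mathbf M_-\mathbf w\|$. Hence (6) and the Cauchy–Schwarz inequality give

$$t^2\|\mathbf w\|^2\le\big(\|\mathbf h\|+cs\|\mathbf d\|\big)^2\le(m+L+cs^2)\Big(\frac{\|\mathbf h\|^2}{m+L}+c\|\mathbf d\|^2\Big). \tag{9}$$

Substituting (7) and then (9) into (8), we obtain

$$V_k-V_{k+1}\ge\delta_1\frac{cs^2}4\|\mathbf y\|^2+\frac{\delta_2}c\|\mathbf w\|^2\ge\delta_*V_{k+1}.$$

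Finally, (8) and strong convexity give $V_k\ge\langle\mathbf h,\mathbf y\rangle\ge(m-cs)\|\mathbf y\|^2$. □

**Corollary 1** (Theorem 1 of [4]). Let $\boldsymbol\beta^0$ lie in the column space of $\mathbf M_-^T$, and suppose that $m\ge cs^2/2$ and $\|\mathbf e_z^k\|\le\|\mathbf x^{k+1}-\mathbf x^*\|$. Then

$$\big(m-\tfrac c2s^2\big)\|\mathbf x^{k+1}-\mathbf x^*\|^2\le V_k. \tag{10}$$

If $N\ge3$, then also, for every $\mu>1$,

$$V_{k+1}\le\frac{V_k}{1+\delta},\qquad \delta=\min\Big\{\frac{m-cs/2}a,\ \frac1b\Big\}, \tag{11}$$

where

$$a=\frac{cs^2}4+\frac{2\mu L^2}{ct^2}+\frac{4cs^2r^2}{t^4},\qquad b=\frac{2s^2}{(1-1/\mu)\,t^2}.$$

*Proof.* Since $s\ge2$, we have $m\ge cs^2/2\ge cs$. So Theorem 1 applies and gives (10). It remains to check that $\delta\le\delta_*$.

From $\delta\le m/a$, $L\ge m$ and $\delta\le1/b$, we get $2L\delta/(ct^2)\le1/\mu$ and $2s^2\delta/t^2\le1-1/\mu$. Adding these eliminates $\mu$:

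$$\delta\le\frac{ct^2}{2L+2cs^2}\le\min\Big\{\delta_2,\ \frac13\Big\}. \tag{12}$$

The last step uses $m\le L$, $2L\ge cs^2$ and $t\le s$.

Because $cs\le m$, replacing $L$ by $m$ does not increase $\delta_1$. Therefore

$$\delta_1\ge\frac{2m}{cs^2}-\frac{2c}m\ge1-\frac4{s^2},$$

which is at least $1/3$ for $N\ge3$ by (4). □

**Remark 1.** The condition $N\ge3$ is absent from [4], but Section IV shows that (11) can fail without it. The cause is inequality (17) of [4], whose last coefficient should be $cs$ instead of $cs/2$. Carrying this correction through replaces $\delta$ by

$$\delta'=\min\{(m-cs)/a,\ 1/b\}.$$

Theorem 1 gives this corrected rate for all $N\ge2$. Indeed, (12) holds for all $N\ge2$, so $\delta'\le\delta\le\delta_2$. Also $a\ge2L^2/(ct^2)\ge cs^2/2$, so $\delta'\le2(m-cs)/(cs^2)\le\delta_1$.

**Remark 2.** The proof in [4] estimates two cross terms involving the error and splits a square with the weight $\mu$. It then resolves a quadratic inequality for $\|\mathbf w\|$ and solves an implicit equation for $\delta$. These steps are unnecessary here because the same vector $\mathbf h$ governs both the decrease (8) and the multiplier bound (9). The parameter $\mu$ and the network bounds (4) serve only to recover the constants of [4].

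## IV. A NUMERICAL EXAMPLE WITH TWO NODES

The proofs above do not depend on this section. For $N=2$ we have $\mathbf M_\pm=\mathbf I\pm\mathbf S$, where $\mathbf S$ swaps the two blocks, and $s=r=t=2$.

Take $n=1$ and $f_1(\tilde x)=f_2(\tilde x)=\frac m2(\tilde x+1)^2$, with $m\ge2c$. Then $\mathbf x^*=\mathbf z^*=-\mathbf 1$ and $\boldsymbol\beta^*=\mathbf 0$. With $\theta=2c/m$, the sequences

$$\mathbf x^k=\mathbf z^k=(\theta^k-1)\mathbf 1,\qquad \boldsymbol\beta^k=\mathbf 0,\qquad \mathbf e_x^k=\mathbf e_z^k=\theta^{k+1}\mathbf 1$$

satisfy (2), since (2a) reduces to $m\theta^{k+1}=2c\theta^k$. The iterates start from zero, and $\mathbf e_z^k=\mathbf x^{k+1}-\mathbf x^*$. Thus all hypotheses of [4, Theorem 1] hold, and

$$V_k/V_{k+1}=\big(m/(2c)\big)^2 .$$

For $c=1$, $m=L=2.1$ and $\mu=2$, this ratio is $1.1025$. However, $a=9.41$ and $b=4$, so (11) would require a ratio of at least $1+1.1/9.41>1.116$. At $m=2c$ the iterates do not move at all, although $\delta>0$. In particular, the threshold $m=cs$, at which $\delta_*$ vanishes, cannot be lowered in general.

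**Remark 3.** This example is the only obstruction. For $N=2$, under the other hypotheses of Corollary 1, (11) holds for all admissible objectives and errors if and only if $1+\delta\le(m/(2c))^2$.

The example proves necessity. For sufficiency we use the reflection argument for Douglas–Rachford splitting, as in [11]. Put

$$\ell=\min\Big\{\frac{m-2c}{2c},\ \frac{2c}{L+2c}\Big\}\in(0,1).$$

The assumed inequality and (12) give $1+\delta\le(1+\ell)^2$. By (7), $\mathbf v=\mathbf h/(2c)$ lies in the sector $[\ell,1/\ell]$ of $\mathbf y$, which rearranges to

$$\|\mathbf y-\mathbf v\|\le\frac{1-\ell}{1+\ell}\|\mathbf y+\mathbf v\|.$$

The matrices $\frac12\mathbf M_+$ and $\frac12\mathbf M_-$ are complementary orthogonal projections, whose ranges contain $\mathbf d$ and $\mathbf w$ respectively. By (6), they map $\mathbf v$ to $\mathbf d$ and $-\mathbf w/c$. Hence $V_k=c\|\mathbf y+\mathbf v\|^2$, and

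$$V_{k+1}=\tfrac c4\big\|(\mathbf y+\mathbf v)+\mathbf S(\mathbf y-\mathbf v)\big\|^2\le\frac{V_k}{(1+\ell)^2}\le\frac{V_k}{1+\delta}.$$

## V. CONCLUSIONS

An error bounded by the distance to the optimum widens the sector of the gradient from $[m,L]$ to $[m-cs,\,L+cs]$. Linear convergence of noisy distributed ADMM for $m>cs$ then follows from the three inequalities (7)–(9). This yields the theorem of [4] with its printed constants on all connected networks of three or more nodes. For two nodes it yields the corrected constant, and the printed one holds exactly under the condition of Remark 3.
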